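# The Term Structure of Estimation Risk in Extreme Systemic Risk Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Financial crises last for weeks, but the limit theory for extreme marginal expected shortfall (MES) forecasts covers a single day. We develop it for losses accumulated over $h$ days, in a class of models containing CCC– and DCC–GARCH. The forecast runs the fitted model on residuals whose largest values are replaced by Pareto rays. We prove that it is asymptotically normal and efficient. Its relative error is the one-day error times an explicit factor, which decays geometrically in $h$ and depends neither on the volatility dynamics nor on the tail dependence. Plain resampling of residuals understates extreme MES by an amount that we also compute. Finally, for the expected shortfall of the system and horizons proportional to the logarithm of the sample size, we determine the minimax exponent. It can reach the parametric value $1/2$ at risk levels far outside the sample.

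## 1 Motivation

Systemic risk is modeled at a daily frequency, but it matters at much longer horizons. The marginal expected shortfall (MES) of Acharya et al. (2017), which is the expected loss of a bank given a market crash, is meant to predict capital shortfalls in a crisis. The SRISK index of Brownlees and Engle (2017) therefore uses a multi-day MES. It is computed by filtered historical simulation (FHS), which runs a fitted model forward on resampled residuals (Barone-Adesi et al., 1999). McNeil and Frey (2000) forecast multi-day Value-at-Risk (VaR) similarly, after giving the residuals Pareto-type tails; see also Mancini and Trojani (2011).

To our knowledge, no limit theory exists for such forecasts at extreme levels. The closest result is due to Hoga (2023), who builds on Cai et al. (2015) to prove asymptotic normality of *one-day* MES forecasts under constant conditional correlation (CCC). With $n$ observations, $k$ tail observations and risk level $p$, his confidence interval has relative length of order $\log(d_n)/\sqrt k$, where $d_n=k/(np)$. The same rate appears for one-day VaR and expected shortfall (ES) in Chan et al. (2007) and Hoga (2019), and for unconditional MES in Padoan et al. (2023). Like the recent work of Li and Peng (2026), these papers extrapolate a power law in the manner of Weissman (1978). Abadir et al. (2023) derive multi-step GARCH densities, but for Gaussian innovations.

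The one-day arguments fail at every horizon $h\ge2$. MES is no longer a volatility forecast times a static quantity. Moreover, each shock scales all later ones, so the loss has a tail of order $x^{-\alpha}(\log x)^{h-1}$. Power-law extrapolation over a polynomial range is then inconsistent, even if $\alpha$ is known.

Our main result is a central limit theorem for a forecast that extrapolates the innovations instead. In the usual case where $d_n$ grows polynomially, its asymptotic relative standard error is
$$
\frac{\gamma\log d_n}{\sqrt k}\left(\frac{\log d_n}{\log(1/p)}\right)^{h-1},\qquad \gamma=1/\alpha .
$$
Thus, relative estimation risk *falls* with the horizon. For $p=1/n$ and $k=\sqrt n$, each additional day halves it. The reason is that a multi-day crash consists of several large shocks, each of which needs less extrapolation than a single crash-sized shock. The theorem also covers VaR and ES. It allows the dynamic conditional correlation (DCC) of Engle (2002), which Hoga (2023, Remark 1) leaves aside.

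Three further theorems complete the picture. First, no forecast improves on this standard error in the local minimax sense. Second, FHS has a downward bias that vanishes only logarithmically at $p=1/n$, and it is inconsistent at polynomially smaller levels. Third, when $h$ is proportional to $\log n$, the gain from the horizon is a power of $n$, which we determine for the ES of the system.

The logarithmic factor in the tail of a product of Pareto variables is classical (Jessen and Mikosch, 2006). The main difficulty here is statistical: we must control the *relative* error of an estimated $h$-fold product measure on very rare events, at a volatility state that depends on the same sample. We do so with a deterministic inequality that transfers weighted one-day empirical process bounds to $h$ days (Lemma 4).

Section 2 gives the model and the forecast. Section 3 treats fixed horizons and Section 4 growing ones. Section 5 concludes, and the appendices contain the proofs.

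## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. For a measure $\mu$, let $\mu^h$ be its $h$-fold product and $\mu^h[F;E]=\int_EF\,d\mu^h$. A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This includes all compositions of arithmetic operations, square roots and maxima. We call $z'\in\mathbb R^2$ *$\delta$-close* to $z$ if $|z'-z|\le\delta|z|$ and $|z_1'-z_1|\le\delta|z_1|$. "With probability approaching one" is abbreviated w.p.a. 1.

### 2.1 The data-generating process

The log-losses $X_t$ of the market and $Y_t$ of an institution follow
$$
(X_t,Y_t)'=\Sigma(\vartheta_{t-1})\varepsilon_t,\qquad \vartheta_t=\Gamma(\vartheta_{t-1},\varepsilon_t).\tag{1}
$$
The $\varepsilon_t$ are i.i.d. with law $P$ and independent of the past. The strictly stationary vector $\vartheta_t$ takes values in an open set $\Theta$. It collects the constant parameters and the state, such as next day's volatilities. The maps $\Sigma$ and $\Gamma$ are known, and $\Sigma$ is lower triangular with positive diagonal.

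Start (1) at $\vartheta$ and feed it the innovations $e=(e_1,\dots,e_h)$. Denote the matrix used on day $j$ by $\Sigma_j(e;\vartheta)$, and the accumulated losses by
$$
(X,Y)'(e;\vartheta)=\sum_{j=1}^h\Sigma_j(e;\vartheta)e_j .
$$
The $h$-day VaR at time $n$ is the $(1-p)$-quantile $v_{n,p}$ of $X(\cdot;\vartheta_n)$ under $P^h$. The $h$-day MES is
$$
\theta_{n,p}=p^{-1}P^h\big[Y(\cdot;\vartheta_n);\,X(\cdot;\vartheta_n)>v_{n,p}\big].\tag{2}
$$
Replacing $Y$ by $X$ gives the ES of the system.

**Example 1.** Let $X_t=\sigma_{t,X}\zeta_{t,X}$ and $Y_t=\sigma_{t,Y}\zeta_{t,Y}$, where
$$
\zeta_{t,X}=\varepsilon_{t,1},\qquad \zeta_{t,Y}=\rho_t\varepsilon_{t,1}+(1-\rho_t^2)^{1/2}\varepsilon_{t,2},\qquad
\sigma_{t+1,i}^2=\omega_i+\sigma_{t,i}^2\{b_i+a_i(\zeta_{t,i})^2\}.
$$
Here $a_i(x)=a_i^+x_++a_i^-x_-$ allows for leverage, and $\omega_i,b_i,a_i^\pm>0$. In the CCC model, $\rho_t\equiv\rho\in(-1,1)$. In the DCC model, $\rho_t$ is the correlation associated with the positive definite matrix $Q_t$, where
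$$
Q_{t+1}=\Omega+a_Q\zeta_t\zeta_t'+b_QQ_t,
$$
$a_Q,b_Q>0$, and $\Omega$ is positive definite. The components of $\varepsilon_t$ may be dependent.

### 2.2 Model assumptions

Let $\hat\vartheta_n$ estimate $\vartheta_n$, and let $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ be the residuals.

**Assumption 1.** For some $\xi\in(0,1/2)$, w.p.a. 1, $|\hat\vartheta_n-\vartheta_n|\le n^{-\xi}$ and every $\hat\varepsilon_t$ is $n^{-\xi}$-close to $\varepsilon_t$.

**Assumption 2.** There are $\alpha>2$, $\beta>0$ and a nonzero measure $\nu(dw)=\lambda(w)\,dw$ on the unit circle such that $P$ has a density $f(z)\le C(1+|z|)^{-\alpha-2}$ with
$$
|f(rw)-\alpha r^{-\alpha-2}\lambda(w)|\le Cr^{-\alpha-2-\beta},\qquad r\ge1,\ |w|=1 .
$$

We put $\gamma=1/\alpha$. The bivariate $t_\alpha$ law satisfies Assumption 2 with $\beta=2$. Like Padoan et al. (2023), but unlike Hoga (2023), we assume a density and a single tail index.

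Let $\Pi_j=\prod_{l\le j}(1+|e_l|)$ and $\Pi=\Pi_h$. Write $X=T+\sigma e_{h,1}$, where $T$ is the market loss over the first $h-1$ days and $\sigma$ is the market volatility on day $h$.

**Assumption 3.** The following hold, with $C$ uniform for $\vartheta,\vartheta'$ in compact subsets of $\Theta$.

1. Each $\Sigma_j$ is semialgebraic in $(e,\vartheta)$.
2. $|\Sigma_j|\le C\Pi_{j-1}$. If $|\vartheta'-\vartheta|\le\delta\le1/2$ and every $e_l'$ is $\delta$-close to $e_l$, then $|\Sigma_j(e';\vartheta')-\Sigma_j(e;\vartheta)|\le C\delta\,\Pi_{j-1}(e)$.
3. $|T|\le C\sigma$.
4. For every $\vartheta$ and almost all unit vectors $w_1,\dots,w_h$,
$$
\frac{(X,Y)(r_1w_1,\dots,r_hw_h;\vartheta)}{r_1\cdots r_h}\longrightarrow(g_X,g_Y)(w;\vartheta)
$$
whenever all $r_j\to\infty$ and $|\log(r_j/r_l)|\to\infty$ for all $j\ne l$.

Define
$$
A_h(\vartheta)=\int(g_X)_+^\alpha\,d\nu^h,\qquad B_h(\vartheta)=\int g_Y\,(g_X)_+^{\alpha-1}\,d\nu^h .
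$$

**Assumption 4.** Almost surely, $A_h(\vartheta_0)>0$ and $B_h(\vartheta_0)\ne0$.

This says that the institution's expected loss in a crash has the same order of magnitude as the market's.

**Proposition 1.** *(a) Both models of Example 1 satisfy Assumption 3 for every $h$.*

*(b) In these models, let Assumption 2 hold, let $b_X,b_Y,b_Q<1$, and let the volatilities have a finite moment of some positive order. Suppose that the parameter estimator is $n^{\xi_0}$-consistent, $\xi_0\le1/2$. Start the filter from fixed values at time $-m_n$, where $m_n\le n$ and $m_n/\log n\to\infty$. Then Assumption 1 holds for all $\xi<\xi_0$ under CCC, and for all $\xi<\xi_0-\gamma$ under DCC.*

**Proof:** See Appendix E.

As in Hoga (2023), the rate of the parameter estimator is an assumption. We do not establish it for any particular DCC estimator.

### 2.3 MES estimator

Let $\mathcal I$ index the $k$ largest of the $|\hat\varepsilon_t|$, and let $\hat u$ be the $(k+1)$-th largest. The Hill estimator is $\hat\gamma=k^{-1}\sum_{t\in\mathcal I}\log(|\hat\varepsilon_t|/\hat u)$. With $U$ uniform on $(0,1)$, set
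$$
\hat P=\frac1n\sum_{t\notin\mathcal I}\delta_{\hat\varepsilon_t}+\frac1n\sum_{t\in\mathcal I}\operatorname{Law}\Big(\hat u\,U^{-\hat\gamma}\,\frac{\hat\varepsilon_t}{|\hat\varepsilon_t|}\Big).\tag{3}
$$
A large residual thus keeps its direction and receives a fresh Pareto length. This is a radial version of the scheme of McNeil and Frey (2000).

The forecasts $\hat v_{n,p}$ and $\hat\theta_{n,p}$ are defined as in (2), with $(\hat P,\hat\vartheta_n)$ in place of $(P,\vartheta_n)$. The FHS forecast $\tilde\theta_{n,p}$ uses the empirical law $\tilde P$ of the residuals in place of $\hat P$. We treat the integrals as computed exactly.

## 3 Asymptotic normality of multi-period MES forecasts

In this section $h\ge1$ is fixed and $p=p_n\to0$. Put
$$
L=\log\frac1p+(h-1)\log\log\frac1p,\qquad D=L-\log\frac nk,\qquad \Delta_n=\frac{D}{\sqrt k}\Big(\frac DL\Big)^{h-1}.
$$
We first describe the target.

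**Proposition 2.** *Under Assumptions 2–4, in probability,*
$$
v_{n,p}\sim\Big\{\frac{A_h(\vartheta_n)L^{h-1}}{(h-1)!\,p}\Big\}^{\gamma},\qquad
\theta_{n,p}\sim\frac{B_h(\vartheta_n)}{A_h(\vartheta_n)}\,\frac{v_{n,p}}{1-\gamma}.
$$

**Proof:** See Appendix A.

In particular, $\theta_{n,p}/(d_n^\gamma\theta_{n,k/n})\sim\{\log(1/p)/\log(n/k)\}^{\gamma(h-1)}$. This is the factor that direct extrapolation misses.

**Remark 1.** In Example 1, take spherical innovations and $a_i^+=a_i^-=a_i$. Formula (E.1) below gives, at the current volatilities and correlation,
$$
\frac{B_h}{A_h}=\rho\,\frac{\sigma_Y}{\sigma_X}\Big(\frac{a_Y}{a_X}\Big)^{h-1}\times\begin{cases}\chi^{h-1}&\text{under CCC},\\1&\text{under DCC},\end{cases}
$$
where $\chi=\int|\rho w_1+\sqrt{1-\rho^2}\,w_2|\,|w_1|^{\alpha-1}d\nu\big/\int|w_1|^\alpha d\nu$. Hölder's inequality gives $\chi<1$. So two models with the same one-day MES can differ geometrically in $h$.

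Let $k_*=n^{2\beta/(\alpha+2\beta)}$.

**Assumption 5.** We have $k\to\infty$, $k=O(k_*)$ and $k=O(n^{2\xi'})$ for some $\xi'<\xi$. Moreover, $L=n^{o(1)}$, $D\to\infty$ and $D/\sqrt k\to0$.

For $h=1$, $D=\log d_n$. For $h\ge2$, the condition $D\to\infty$ holds whenever $d_n\ge1$, even if $d_n$ is bounded.

**Theorem 1.** *Under Assumptions 1–5,*
$$
\log\frac{\hat\theta_{n,p}}{\theta_{n,p}}=\frac{D^h}{L^{h-1}}(\hat\gamma-\gamma)+o_P(\Delta_n)=O_P(\Delta_n).
$$
*If also $k=o(k_*)$, then*
$$
\frac{\sqrt k}{D}\Big(\frac LD\Big)^{h-1}\log\frac{\hat\theta_{n,p}}{\theta_{n,p}}\ \xrightarrow{d}\ N(0,\gamma^2).
$$
*Both statements also hold for the $h$-day VaR and ES.*

**Proof:** See Appendix A.

Let $\Phi$ be the standard normal distribution function. For $k=o(k_*)$, the interval with endpoints
$$
\hat\theta_{n,p}\exp\{\mp\Phi^{-1}(1-\iota/2)\,\hat\gamma\Delta_n\}\tag{4}
$$
has asymptotic coverage $1-\iota$. The same $\hat\gamma$ drives every expansion. Hence the coverage is simultaneous over VaR, ES, MES and finitely many horizons, without a multiplicity correction.

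The rate has a simple explanation. Given a crash, the quantities $\alpha\log|e_j|$ behave like the $h$ pieces of a stick of length $L$ broken at random. Only the part of a piece above $\log(n/k)=L-D$ is extrapolated. The expected total of these parts is $D^h/L^{h-1}$.

To show that the result is sharp, we perturb the tail index in the spirit of Hall and Welsh (1984) and Drees (2001). Define $u$ by $P(|z|>u)=k/n$. For $\tau\in\mathbb R$, let $P_{n,\tau}$ be the probability law whose $P$-density is $1$ on $\{|z|\le u\}$ and is proportional to $|z|^{\alpha\tau/\sqrt k}$ on $\{|z|>u\}$. Under $\Pr_\tau$, the innovations from time $1$ on have law $P_{n,\tau}$, and the earlier history is unchanged. Let $\theta_{n,p}(\tau)$ be the resulting MES.

**Theorem 2.** *Let Assumptions 1–5 hold with $k=o(k_*)$. For every sequence of forecasts $\check\theta_n$ and every $x>0$,*
$$
\sup_{\mathcal T\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal T}\ {\Pr}_\tau\Big\{\Big|\frac{\check\theta_n}{\theta_{n,p}(\tau)}-1\Big|>x\gamma\Delta_n\Big\}\ge2\{1-\Phi(x)\}.
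$$
*This holds even if the forecast may use $P$, $\vartheta_n$ and the true past innovations. For $\check\theta_n=\hat\theta_{n,p}$, the probability converges to $2\{1-\Phi(x)\}$ for every $\tau$.*

**Proof:** See Appendix C.

The next theorem gives the cost of omitting the Pareto rays. Define
$$
\pi_h(\kappa)=\sum_{j=0}^h(-1)^j\binom hj\Big(1-\frac j\kappa\Big)_+^{h-1}.
$$
By Fisher (1929), this is the probability that none of $h$ uniform spacings exceeds $1/\kappa$. It equals one for $\kappa\le1$ and lies in $(0,1)$ for $1<\kappa<h$.

**Theorem 3.** *Let Assumptions 1–4 hold, let $h\ge2$, and let $\log(1/p)/\log n\to\kappa\in(0,h)$. Then*
$$
\tilde\theta_{n,p}/\theta_{n,p}\xrightarrow{P}\pi_h(\kappa)^\gamma .
$$
*If $\kappa=1$ and $L-\log n\to\infty$, then*
$$
\log(\tilde\theta_{n,p}/\theta_{n,p})=-\gamma h\Big(1-\frac{\log n}L\Big)^{h-1}\{1+o_P(1)\}.
$$

**Proof:** See Appendix C.

At $p=1/n$, FHS is therefore consistent, but it understates the size of MES by a fraction of about $\gamma h\{(h-1)\log\log n/\log n\}^{h-1}$. For polynomially growing $k$, the error in Theorem 1 is polynomially small.

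## 4 Long-horizon extensions

Theorem 1 suggests that horizons of order $\log n$ change the exponent of the rate. We prove this for the ES of the system in Example 1. We use the representation
$$
\mathrm{ES}_{n,p}=\min_v\big\{v+p^{-1}P^h(X(\cdot;\vartheta_n)-v)_+\big\}
$$
of Rockafellar and Uryasev (2002), and define $\widehat{\mathrm{ES}}_{n,p}$ by inserting $(\hat P,\hat\vartheta_n)$.

Let $W(z)=\{b_X+a_X(z)^2\}^{1/2}$ and $\Lambda(s)=\log E\,W(\varepsilon_{t,1})^s$. Assume $\Lambda(2)<0$, which means that $X_t$ has finite variance. Since $\Lambda(s)\to\infty$ as $s\uparrow\alpha$, there is a unique root $s_0\in(2,\alpha)$. It is the tail index of the stationary law (Mikosch and Stărică, 2000). For $\eta>0$, define
$$
I(x)=\max_{s_0\le s<\alpha}\{sx-\eta\Lambda(s)\},\qquad x\ge0 .
$$
Rate functions of this type govern exceedance times of stochastic recurrences (Buraczewski et al., 2016). For $\kappa\ge1$, let $x_*$ solve $I(x_*)=\kappa$, and let $y_*=1/(\alpha+2\beta)$. Then $x_*\ge\kappa/\alpha>y_*$. Set
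$$
r_*=\frac12-\max_{0\le y\le y_*}\Big\{I(x_*)-I(x_*-y)-\frac{\alpha y}2\Big\}.
$$

**Theorem 4.** *In Example 1, let Assumption 1 hold for every $\xi<1/2$, let $P$ be symmetric and satisfy Assumption 2, and let $\Lambda(2)<0$. Suppose that $h/\log n\to\eta>0$, $\log(1/p)/\log n\to\kappa\ge1$ and $k\asymp k_*$. Then the following hold for every $\iota>0$.*

*(a) $\widehat{\mathrm{ES}}_{n,p}/\mathrm{ES}_{n,p}-1=O_P(n^{-r_*+\iota})$.*

*(b) There are symmetric laws $P_n'$, satisfying Assumption 2 with the same $\alpha,\beta$ and a constant independent of $n$, such that no forecast has relative error $O_P(n^{-r_*-\iota})$ under both $P$ and $P_n'$. As in Theorem 2, the law is changed from time $1$ on.*

**Proof:** See Appendix D.

The function $I$ is convex with slopes in $[s_0,\alpha)$. Hence $r_*$ strictly exceeds the fixed-horizon exponent $\beta/(\alpha+2\beta)$, and it tends to that value as $\eta\downarrow0$. Also, $r_*=1/2$ exactly when $I'(x_*)\le\alpha/2$, that is, when
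$$
s_0\le\alpha/2\qquad\text{and}\qquad\eta\ge\frac{\kappa}{(\alpha/2)\Lambda'(\alpha/2)-\Lambda(\alpha/2)} .
$$
Beyond this critical horizon, ES at level $n^{-\kappa}$ can be forecast with error $n^{-1/2+o(1)}$, however small $\beta$ is.

## 5 Conclusion

Extreme multi-period MES, VaR and ES admit efficient Gaussian inference, with a term structure of estimation risk that does not depend on the model's dynamics. Extrapolating the innovations removes the bias of filtered historical simulation. For ES, long horizons can offset the whole polynomial cost of extrapolation.

The results are asymptotic, and we report no simulations. The terms neglected in (4) may be smaller only by logarithmic factors, so (4) should not be relied on when $h$ is comparable to $\log n$. For that regime we have found the exponent for ES, but neither a limit law nor the exponent for MES. Unequal tail indices also remain open. So does the limit law for MES defined through a given loss threshold, as in SRISK, rather than through a quantile.

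## Appendix A. Proof of Theorem 1

In Appendices A–C, $h$ is fixed. Assumption 3(2) makes $A_h$ and $B_h$ continuous. By stationarity, we may therefore suppose that $\vartheta_n$ and $\hat\vartheta_n$ lie in a compact subset of $\{A_h>0,\,B_h\neq0\}$. **All bounds are uniform on this set**, so the dependence between $\vartheta_n$ and the sample is harmless.

For $i=0,1$ and $v\ge1$, put
$$
F_v^i=(Y/v)^i\,1\{X>v\},\qquad G_i(v)=v^iP^hF_v^i,\qquad c_0=A_h,\qquad c_1=B_h/(1-\gamma).
$$
By Assumption 3(2), $H=F_v^i$ satisfies
$$
|H|\le C(\Pi/v)\,1\{\Pi\ge v/C\}.\tag{A.1}
$$
Fix $c\in(\max\{2,\alpha/2\},\alpha)$, and define
$$
\ell(y)=1+(\log y)_+,\qquad\Psi(x)=\min\{x^c,x^{\alpha+\min(\beta,1)}\},\qquad\bar\Psi(x)=\min\{x^c,x^\alpha\}.
$$
Let $R_1,R_2,\dots$ be independent with $\Pr(R_j>r)=r^{-\alpha}$ for $r\geq1$. Put $V_j=R_1\cdots R_j$ and $V_0=1$. For $j\ge1$, $V_j$ has density $\alpha t^{-\alpha-1}(\alpha\log t)^{j-1}/(j-1)!$ on $t>1$. Substituting $t=yx$ gives, for $y>0$,
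$$
E\Psi(V_j/y)\le Cy^{-\alpha}\ell(y)^{j-1},\qquad E\bar\Psi(V_j/y)\le Cy^{-\alpha}\ell(y)^j.\tag{A.2}
$$
Both bounds also hold for $j=0$.

Call a measure $\mu$ *$M$-tame* if $\mu(1+|z|\ge r)\le Mr^{-\alpha}$ for all $r\ge1$. Then $\int\phi(1+|z|)\,d\mu\le M\,E\phi(R_1)$ for nondecreasing $\phi\ge0$. The law $P$ is $C$-tame.

For $t_1,\dots,t_h\ge0$, put $\bar t_j=\max(t_j,1)$, $y=v/\prod_j\bar t_j$ and $\mathcal E(t)=\{|e_j|>t_j\text{ for all }j\}$. Let $\mu_j$ be $M_j$-tame. Dividing $1+|e_j|$ by $\bar t_j$ and applying (A.2) yields
$$
(\mu_1\otimes\dots\otimes\mu_h)[\Psi(\Pi/v);\mathcal E(t)]\le CM_1\cdots M_h\,v^{-\alpha}\ell(y)^{h-1}.\tag{A.3}
$$

The following three lemmas are proved in Appendix B.

**Lemma 1.** *As $y\to\infty$, uniformly in $t$,*
$$
P^h[F_v^i;\mathcal E(t)]=\{c_i+o(1)\}\,v^{-\alpha}\frac{(\alpha\log y)^{h-1}}{(h-1)!}.
$$

**Lemma 2.** *(a) For $0<\delta\le1$, $P^h[\Pi/v;\,|X-v|\le\delta\Pi]\le C\delta v^{-\alpha}\ell(v)^{h-1}$.*

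*(b) As $v,v'\to\infty$, $\log\{G_i(v')/G_i(v)\}=-\{\alpha-i+o(1)\}\log(v'/v)$.*

Write $\hat F_v^i=F_v^i(\cdot;\hat\vartheta_n)$. Functions without a hat are evaluated at $\vartheta_n$. Let $\hat\mu$ be the measure (3) with $\gamma$ in place of $\hat\gamma$. Let $P_b$ be the restriction of $P$ to $\{|z|\le b\}$, where $b=n^\gamma$.

**Lemma 3.** *(a) Under Assumptions 1–5, $\hat\mu$ is $O_P(1)$-tame. Uniformly in $j\le h$, $v\ge1$ and $t\ge0$,*
$$
\big|\hat\mu^h[\hat F_v^i;|e_j|>t]-P^h[F_v^i;|e_j|>t]\big|\le O_P(1)\,v^{-\alpha}\big\{k^{-1/2}\ell(v/u)^{h-1}+n^{-\xi}\ell(v)^{h-1}\big\}.
$$
*(b) Under Assumptions 1–4, uniformly in $v\ge1$,*
$$
\big|\tilde P^h\hat F_v^i-P_b^hF_v^i\big|\le O_P(1)\,v^{-\alpha}\big\{\ell(v/b)^{h-2}+n^{-\xi}\ell(v)^{h-1}\big\}.
$$

**Proof of Proposition 2.** The law of $X$ is continuous, so $G_0(v_{n,p})=p$ and $\theta_{n,p}=G_1(v_{n,p})/p$. Apply Lemma 1 with $t=0$. ∎

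Assumptions 2 and 5 give $u^\alpha\asymp n/k$ and $u^{-\beta}=O(k^{-1/2})$. We use the following standard facts about intermediate order statistics and the Hill estimator (de Haan and Ferreira, 2006, Sections 2.4, 3.2 and 5.1):
$$
\hat u/u=1+O_P(k^{-1/2}),\qquad\hat\gamma-\gamma=O_P(k^{-1/2}),\tag{A.4}
$$
and, if $k=o(k_*)$,
$$
\frac{\sqrt k(\hat\gamma-\gamma)}\gamma=Z_n+o_P(1),\qquad Z_n=\frac1{\sqrt k}\sum_{t:|\varepsilon_t|>u}\Big\{\alpha\log\frac{|\varepsilon_t|}u-1\Big\}\xrightarrow dN(0,1).\tag{A.5}
$$
These i.i.d. results carry over to residuals, because every log order statistic changes by at most $2n^{-\xi}=o(k^{-1/2})$ w.p.a. 1.

**Proof of Theorem 1.** Let $v/v_{n,p}$ range over a compact subset of $(0,\infty)$. By Proposition 2,
$$
\alpha\log v=L+O(1),\qquad\alpha\log(v/u)=D+O(1).
$$
Since $n^{-\xi}L^{h-1}=o(k^{-1/2})$, the bound in Lemma 3(a) is $O_P(k^{-1/2}v^{-\alpha}D^{h-1})$.

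*Step 1: expansion in the tail index.* Put $\hat\alpha=1/\hat\gamma$, $J=\#\{j:|e_j|>\hat u\}$ and $N=\sum_j\{\log(|e_j|/\hat u)\}_+$. Then
$$
\mathcal L:=\frac{d\hat P^h}{d\hat\mu^h}=(\hat\alpha/\alpha)^J\exp\{(\alpha-\hat\alpha)N\}.
$$
If $J=0$, then $\mathcal L=1$ and $N=0$. Otherwise, w.p.a. 1, $N\le\log(\Pi/\hat u)\le CD+\{\log(\Pi/v)\}_+$. Since $|\hat\alpha-\alpha|D=o_P(1)$, Taylor's formula gives
$$
|\mathcal L-1-(\alpha-\hat\alpha)N|\le O_P(k^{-1/2}+D^2/k)\,\max(1,\Pi/v)\,1\{J\ge1\}.
$$
By (A.1) and $c>2$, we have $|\hat F_v^i|\max(1,\Pi/v)\le C\Psi(\Pi/v)$. By (A.3), the remainder therefore contributes $O_P(k^{-1/2}+D^2/k)\,v^{-\alpha}D^{h-1}$. With Lemma 3(a) for $t=0$, this gives
$$
\hat P^h\hat F_v^i=P^hF_v^i+(\alpha-\hat\alpha)\,\hat\mu^h(\hat F_v^iN)+o_P(k^{-1/2}v^{-\alpha}D^h).\tag{A.6}
$$

*Step 2: the amount of extrapolation.* We have
$$
\hat\mu^h(\hat F_v^iN)=\sum_{j=1}^h\int_{\hat u}^\infty\hat\mu^h[\hat F_v^i;|e_j|>t]\,\frac{dt}t .
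$$
For $t>v$, tameness bounds the expectation in the integral by $O_P(1)t^{-\alpha}E\Psi(tV_h/v)=O_P(1)t^{-\alpha}(t/v)^c$. This range contributes $O_P(v^{-\alpha})$.

For $t\le v$, Lemma 3(a) replaces $(\hat\mu,\hat F_v^i)$ by $(P,F_v^i)$ at a total cost of $o_P(v^{-\alpha}D^h)$. Now apply Lemma 1 with $y=v/t$, and (A.3) where $y$ is bounded. Since $D\to\infty$,
$$
\hat\mu^h(\hat F_v^iN)=\{c_i+o_P(1)\}\,hv^{-\alpha}\int_0^{\log(v/\hat u)}\frac{(\alpha s)^{h-1}}{(h-1)!}\,ds=\{c_i+o_P(1)\}\frac{\gamma v^{-\alpha}D^h}{(h-1)!}.
$$
Divide (A.6) by $P^hF_v^i\sim c_iv^{-\alpha}L^{h-1}/(h-1)!$, and use $(\alpha-\hat\alpha)\gamma=\alpha(\hat\gamma-\gamma)+O_P(1/k)$. With $\hat G_i(v)=v^i\hat P^h\hat F_v^i$ and $E_n=(\hat\gamma-\gamma)D^h/L^{h-1}$, we obtain, uniformly in $v$,
$$
\hat G_i(v)=G_i(v)\exp\{\alpha E_n+o_P(\Delta_n)\},\qquad i=0,1.\tag{A.7}
$$

*Step 3: inversion.* Besides Lemma 2(b), this step uses only (A.7), $E_n=O_P(\Delta_n)$ and $\Delta_n=O(1)$. For every $\epsilon>0$,
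$$
\log\big\{\hat G_0(v_{n,p}\exp(E_n\pm\epsilon\Delta_n))/p\big\}=\mp\alpha\epsilon\Delta_n+o_P(\Delta_n).
$$
Since $\hat G_0$ is monotone, $\log(\hat v_{n,p}/v_{n,p})=E_n+o_P(\Delta_n)$. Consequently,
$$
\log\frac{\hat\theta_{n,p}}{\theta_{n,p}}=\log\frac{\hat G_1(\hat v_{n,p})}{G_1(v_{n,p})}=\alpha E_n-(\alpha-1)E_n+o_P(\Delta_n).
$$
The conclusions follow from (A.4) and (A.5). All arguments apply with $X$ in place of $Y$, which gives the result for ES. ∎

## Appendix B. Proofs of Lemmas 1–3

**Proof of Lemma 1.** It suffices to argue along sequences on which $\vartheta$ converges. By Assumption 3(2), the limit in Assumption 3(4) holds along them.

For fixed $K$, the part of $\mathcal E(t)$ where some $|e_j|\le K\bar t_j$ contributes $O(v^{-\alpha}\ell(y)^{h-2})$. This follows like (A.3), with one Pareto factor fewer. We may thus replace $t_j$ by $K\bar t_j$, where $K\to\infty$ so slowly that this part stays negligible and $\log K=o(\log y)$. In other words, we may assume that all $t_j\to\infty$.

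On $\{|z|>t_j\}$, the total variation measure of the difference between $P$ and $\alpha r^{-\alpha-1}dr\,\nu(dw)$ is $o(1)$-tame. By (A.3), we may replace $P$ by the latter measure. Put $r_j=t_jR_j$ and condition on $V_h=yx$, so that $r_1\cdots r_h=vx$. The integral becomes
$$
v^{-\alpha}\int\nu^h(dw)\int_{1/y}^\infty\alpha x^{-\alpha-1}\frac{\{\alpha\log(yx)\}^{h-1}}{(h-1)!}\,E[F_v^i\mid V_h=yx]\,dx .
$$
Conditionally, $(\log R_j)_j$ is uniform on a simplex of size $\log(yx)$. So for fixed $x$ and $j\neq l$, $|\log(r_j/r_l)|\to\infty$ in probability, whatever the thresholds are. By Assumption 3(4), the conditional expectation tends to $(xg_Y)^i1\{xg_X>1\}$ for almost all $(w,x)$.

After division by $(\log y)^{h-1}$, the integrand is dominated by $Cx^{-\alpha}\ell(x)^{h-1}1\{x\ge1/C\}$. Finally,
$$
\iint\alpha x^{-\alpha-1}(xg_Y)^i1\{xg_X>1\}\,dx\,d\nu^h=c_i.\qquad∎
$$

**Proof of Lemma 2.** Fix $e_1,\dots,e_{h-1}$. Write $z=e_h$, $x=\Pi_{h-1}/v$ and $z_0=(v-T)/\sigma$. By Assumption 3(2)–(3),
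$$
1+1/x\le C(1+v/\sigma)\le C'(1+|z_0|).\tag{B.1}
$$

(a) The event is the band $|z_1-z_0|\le\tau(1+|z|)$, where $\tau=\delta xv/\sigma$.

If $\tau\le1$, the band lies in $\{1+|z|\ge(1+|z_0|)/2\}$. It meets the shell $\{r\le1+|z|<2r\}$ in area at most $C\tau r^2$. Summing over dyadic shells bounds the conditional expectation by
$$
Cx\tau(1+v/\sigma)^{1-\alpha}\le C\delta x^2(1+1/x)^{2-\alpha}\le C\delta\bar\Psi(x).
$$
Now integrate, using (A.2) with $j=h-1$.

If $\tau>1$, then $|X|\le C\sigma(1+|z|)\le C\delta\Pi$, so $v\le C\delta\Pi$ on the band. By (A.3), this case contributes at most
$$
C\delta^{-1}P^h\Psi(\delta\Pi/v)\le C\delta^{\alpha-1}v^{-\alpha}\ell(v/\delta)^{h-1}.
$$
This suffices because $\alpha>2$.

(b) Write $Y=T_Y+\langle d,z\rangle$, where $|T_Y|+|d|\le Cxv$. Put
$$
q_i=\frac v\sigma\int\Big(\frac{T_Y+\langle d,(z_0,s)\rangle}v\Big)^if(z_0,s)\,ds,\qquad m_i=\int F_v^i\,f(z)\,dz .
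$$
Then $G_i$ is locally absolutely continuous, with $-v^{1-i}G_i'(v)=Eq_i$ almost everywhere and $v^{-i}G_i(v)=Em_i$. We claim that
$$
|q_i-(\alpha-i)m_i|\le C\Psi(x).
$$
By (B.1), $|q_i|+|m_i|\le Cx^i$. This proves the claim for $x$ bounded away from zero.

For small $x$, we have $z_0=(v/\sigma)\{1+O(x)\}\ge1/(Cx)$. Dropping $T_Y$ changes $q_i$ and $m_i$ by $O(x^{\alpha+1})$. Replacing $f$ by its homogeneous approximation changes them by $O(x^{\alpha+\beta})$. By homogeneity, the resulting quantities are
$$
(v/\sigma)K_iz_0^{i-\alpha-1}\qquad\text{and}\qquad K_iz_0^{i-\alpha}/(\alpha-i),
$$
with the same $K_i$, where $|K_i|\le Cx^i$. The first differs from $\alpha-i$ times the second by $O(x^{\alpha+1})$, which proves the claim.

By (A.2), $E\Psi(x)=O(v^{-\alpha}\ell(v)^{h-2})$. Lemma 1 now gives $vG_i'(v)/G_i(v)\to-(\alpha-i)$, and integration yields (b). ∎

Lemma 3 rests on two more lemmas. For a function $H$ of $e$, a *section* is a planar set $\{e_j:\pm H(e)>y\}$, with $y>0$ and the other innovations fixed.

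**Lemma 4.** *Let $H$ satisfy (A.1), let $u\ge1$, and let $\mu,\mu'$ be $M$-tame. Suppose that*
$$
|\mu(S)-\mu'(S)|\le Ku^{-\alpha}\bar\Psi(u/r)\tag{B.2}
$$
*for every section $S$ and every $r>0$ with $S\subset\{1+|z|\ge r\}$. Then*
$$
|\mu^hH-\mu'^hH|\le CKM^{h-1}v^{-\alpha}\ell(v/u)^{h-1}.
$$
*If (B.2) holds with $\Psi$ in place of $\bar\Psi$, the last exponent improves to $h-2$.*

**Proof.** Write $\mu^h-\mu'^h=\sum_j\mu^{j-1}\otimes(\mu-\mu')\otimes\mu'^{\,h-j}$. In term $j$, fix the other innovations and put $\Pi_{(j)}=\Pi/(1+|e_j|)$. By (A.1), the sections at height $y$ lie in $\{1+|z|\ge v\max(1,y)/(C\Pi_{(j)})\}$.

For $y\ge1$ we have $\bar\Psi(x/y)\le y^{-c}\bar\Psi(x)$. Integrating (B.2) over $y>0$ therefore gives
$$
\Big|\int H\,(\mu-\mu')(de_j)\Big|\le CKu^{-\alpha}\bar\Psi(u\Pi_{(j)}/v).
$$
Integrate over the other $h-1$ innovations using tameness and (A.2). The argument for $\Psi$ is the same. ∎

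Let $\mathbb P_n$ be the empirical law of the true innovations. Let $\mu$ be obtained from $\hat\mu$ by replacing each $\hat\varepsilon_t$ with $\varepsilon_t$, while keeping $\mathcal I$ and $\hat u$.

**Lemma 5.** *Fix a semialgebraic family of planar sets $S$ and any $c\in(\alpha/2,\alpha)$. The following hold uniformly in $S$ and $r$.*

*(a) The pair $(\mu,P)$ satisfies (B.2) with $K=O_P(k^{-1/2})$.*

*(b) The pair $(\mathbb P_n,P_b)$ satisfies (B.2) with $(\Psi,b)$ in place of $(\bar\Psi,u)$ and $K=O_P(1)$.*

**Proof.** A semialgebraic family is a Vapnik–Chervonenkis class (van den Dries, 1998, Chapter 5). For such a class and any set $S_0$,
$$
E\sup_{S\subset S_0}|\mathbb P_n(S)-P(S)|\le C\{P(S_0)/n\}^{1/2},\tag{B.3}
$$
with $C$ depending only on the class (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this with $S_0=\{1+|z|\ge2^{-l}u\}$ and sum over $l\ge0$. Since $\sum_l2^{l(\alpha/2-c)}<\infty$, we get, uniformly for $r\le3u$ and $S\subset\{1+|z|\ge r\}$,
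$$
|\mathbb P_n(S)-P(S)|\le O_P\{(u^\alpha/n)^{1/2}\}\,u^{-\alpha}(u/r)^c.\tag{B.4}
$$

(a) By (A.4), every index at which $\mathcal I$ differs from $\{t:|\varepsilon_t|>u\}$ has $|\varepsilon_t|/u=1+O_P(k^{-1/2})$, uniformly in $t$. By the density bound and Markov's inequality, there are $O_P(\sqrt k)$ such indices. Their total mass is $O_P(k^{-1/2})u^{-\alpha}$.

Hence (B.4), applied to $S\cap\{|z|\le u\}$, gives the required bound between the atomic part of $\mu$ and the restriction of $P$ to $\{|z|\le u\}$. For $r>3u$, both give $S$ mass zero w.p.a. 1.

For the remaining parts, let $S_s=\{w:|w|=1,\ sw\in S\}$ and $\hat\nu=\hat u^\alpha n^{-1}\sum_{t\in\mathcal I}\delta_{\varepsilon_t/|\varepsilon_t|}$. The masses that $\mu$ and $P$ give to $S$ are
$$
\int_{\hat u}^\infty\alpha s^{-\alpha-1}\hat\nu(S_s)\,ds\quad\text{and}\quad\int_u^\infty\alpha s^{-\alpha-1}\big\{\nu(S_s)+O(u^{-\beta})1\{S_s\ne\emptyset\}\big\}\,ds .
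$$
Apply (B.3) to the sets $\{|z|>u,\ z/|z|\in S_s\}$. Together with (A.4) and the preceding count, this gives $\sup_{S,s}|\hat\nu(S_s)-\nu(S_s)|=O_P(k^{-1/2})$. Also, $S_s$ is empty if $1+s<r$. The two integrals therefore differ by $O_P(k^{-1/2})\max(u,r)^{-\alpha}$, which proves (a).

(b) For $r\le b$, use (B.4) with $b$ in place of $u$, together with $P(|z|>b)\le Cb^{-\alpha}$. For $r>b$, both measures give $S$ mass $O_P(b^{-\alpha})$. Both give it mass zero once $r$ exceeds $1+\max(b,\max_t|\varepsilon_t|)=O_P(b)$. ∎

**Proof of Lemma 3.** Taking $S=\{1+|z|\ge r\}$ in Lemma 5 shows that $\mu$ and $\mathbb P_n$ are $O_P(1)$-tame.

Couple $e_l\sim\mu$ and $e_l'\sim\hat\mu$ by using the same sample index and the same uniform variable in (3). Then $e_l'$ is $\delta$-close to $e_l$ w.p.a. 1, where $\delta=4n^{-\xi}$. In particular, $\hat\mu$ is $O_P(1)$-tame.

By Assumption 3(2), passing from $(e,\vartheta_n)$ to $(e',\hat\vartheta_n)$ changes $X$ and $Y$ by at most $C\delta\Pi$. So it changes $F_v^i1\{|e_j|>t\}$ by at most
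$$
H_\delta=C\frac\Pi v\,1\{\Pi\ge v/C\}\Big[\delta+1\{|X-v|\le C\delta\Pi\}+1\big\{\big||e_j|-t\big|\le\delta|e_j|\big\}\Big].
$$
The restriction of $P$ to the last band is $C\delta$-tame. Hence (A.3) and Lemma 2(a) give $P^hH_\delta\le C\delta v^{-\alpha}\ell(v)^{h-1}$.

The sections of $H_\delta$ and of $F_v^i1\{|e_j|>t\}$ belong to one fixed semialgebraic family. Its parameters are $\vartheta,v,t,\delta$, the height, and the other $h-1$ innovations. We can therefore apply Lemmas 4 and 5(a) to both functions, which proves (a).

For (b), couple $\mathbb P_n$ with $\tilde P$ in the same way, and use Lemma 5(b) and $P_b\le P$. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** With $u$ in place of $\hat u$ in $J$ and $N$,
$$
dP_{n,\tau}^h/dP^h=\{1+O(k^{-1/2})\}^J\exp(\alpha\tau N/\sqrt k).
$$
Repeat Steps 1–3 of Appendix A with $(P,\vartheta_n)$ in place of $(\hat\mu,\hat\vartheta_n)$, and with $\alpha\tau/\sqrt k$ in place of $\alpha-\hat\alpha$. This gives
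$$
\log\{\theta_{n,p}(\tau)/\theta_{n,p}(0)\}=\tau\gamma\Delta_n+o_P(\Delta_n).\tag{C.1}
$$

Given $|\varepsilon_t|>u$, the variable $\alpha\log(|\varepsilon_t|/u)$ has mean $1+o(k^{-1/2})$, variance $1+o(1)$ and a bounded exponential moment. There are $k\{1+o_P(1)\}$ such observations. Expanding the logarithm of the normalizing constant to second order shows that
$$
\log(dP_{n,\tau}^n/dP^n)=\tau Z_n-\tau^2/2+o_P(1).
$$
The experiments are thus locally asymptotically normal with information one. In particular they are contiguous, so (C.1) also holds under $\Pr_\tau$.

In such experiments, the local asymptotic minimax risk of any estimator $\check\tau_n$ under the loss $1\{|\check\tau_n-\tau|>x\}$ is at least $2\{1-\Phi(x)\}$ (van der Vaart and Wellner, 1996, Section 3.11). Apply this to $\check\tau_n=\{\check\theta_n/\theta_{n,p}(0)-1\}/(\gamma\Delta_n)$, with $x+\epsilon$ in place of $x$. Then use (C.1) and let $\epsilon\downarrow0$ to obtain the lower bound.

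By Theorem 1, (A.5), (C.1) and contiguity,
$$
\log\{\hat\theta_{n,p}/\theta_{n,p}(\tau)\}=\gamma\Delta_n\{Z_n-\tau+o_P(1)\}
$$
under $\Pr_\tau$. Le Cam's third lemma gives $Z_n-\tau\xrightarrow dN(0,1)$, so the bound is attained. ∎

**Proof of Theorem 3.** Let $v\asymp v_{n,p}$. By inclusion–exclusion,
$$
P_b^hF_v^i=\sum_{S\subset\{1,\dots,h\}}(-1)^{|S|}P^h[F_v^i;\ |e_j|>b\text{ for }j\in S].
$$
For $|S|=j$, we have $\alpha\log(v/b^j)=L-j\log n+O(1)$. By Lemma 1 and (A.3), the corresponding expectation divided by $P^hF_v^i$ tends to $(1-j/\kappa)_+^{h-1}$. By Lemma 3(b), FHS therefore satisfies (A.7) with $E_n=\gamma\log\pi_h(\kappa)$ and $\Delta_n$ replaced by $1$. Step 3 gives the first claim.

For the second, put $D_1=L-\log n$. The sets with $|S|=1$ contribute $-h(D_1/L)^{h-1}\{1+o(1)\}P^hF_v^i$, and larger sets contribute $O(v^{-\alpha})$. The error in Lemma 3(b) is $o_P(v^{-\alpha}D_1^{h-1})$. So (A.7) holds with $E_n=-\gamma h(D_1/L)^{h-1}$ and $\Delta_n$ replaced by $(D_1/L)^{h-1}$. Apply Step 3 again. ∎

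## Appendix D. Proof of Theorem 4

Here constants do not depend on $h$, and bounds are uniform for $\vartheta$ in compact sets. Let $\sigma_j$ be the market volatility on day $j$, and put $W_j=W(e_{j,1})$ and $M=\max_{j\le h+1}\sigma_j$. Since $\sigma_{j+1}^2=\omega_X+\sigma_j^2W_j^2$,
$$
\sigma_j|e_{j,1}|\le C\sigma_{j+1},\qquad|X|\le ChM,\qquad M^2\le Ch\max_{l\le j\le h+1}\prod_{l\le i<j}W_i^2.\tag{D.1}
$$
As $\Lambda\ge0$ on $[s_0,\alpha)$, it follows that $P^hM^s\le n^{\eta\Lambda(s)+o(1)}$ for $s$ in this range.

*Step 1: the size of the target.* Let $S(v)=S_0(v)=P^h(X-v)_+$. For $y>0$, let $B_y=\{|z_1|>n^y,\ |z|\le Kn^y\}$, with $K$ so large that $P(B_y)\asymp n^{-\alpha y}$. Let $S_y(v)$ be the expectation of $(X-v)_+$ given $e_1\in B_y$. We claim that, for $0\le y<x$,
$$
S(n^x)\le n^{x-I(x)+o(1)},\qquad S_y(n^x)\ge n^{x-I(x-y)-o(1)}.\tag{D.2}
$$
The upper bound follows from $(X-v)_+\le v^{1-s}(ChM)^s$.

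For the lower bound, let $s$ attain $I(x-y)$, and put $\eta'=(x-y)/\Lambda'(s)$. Either $s=s_0$ and $\eta'\le\eta$, or $\eta'=\eta$. In both cases $\eta'\{s\Lambda'(s)-\Lambda(s)\}=I(x-y)$. Take $j=\min(\lfloor\eta'\log n\rfloor,h-2)$. Since $\sigma_{j+2}\ge C^{-1}n^yW_2\cdots W_{j+1}$, Cramér's theorem shows that the volatility exceeds $v=n^x$ by day $h$ with probability at least $n^{-I(x-y)-o(1)}$.

Let $\tau$ be the first such day. By (D.1), the loss accumulated earlier is at most $Ch\sigma_\tau$ in absolute value. With conditional probability at least $h^{-\alpha}/C$, the shock on day $\tau$ takes the accumulated loss above $2v$. Later losses have conditional mean zero, so Jensen's inequality completes the proof of (D.2).

The slopes of $I$ exceed $2$. So by (D.2), the convex function $v+S(v)/p$ is at most $n^{x_*+o(1)}$ at $v=n^{x_*}$, and at least $n^{x_*+\epsilon/2}$ at $v=n^{x_*-\epsilon}$, for small $\epsilon>0$ and large $n$. The same holds with $S/2$ in place of $S$. By convexity,
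$$
\mathrm{ES}_{n,p}=n^{x_*+o(1)},\qquad v+\frac{S(v)}{2p}\ge n^{x_*+\epsilon/2}\quad\text{for }v\notin[n^{x_*-\epsilon},n^{x_*+\epsilon}].\tag{D.3}
$$

*Step 2: one innovation.* Let $F$ and $\hat F$ be the distribution functions of the first coordinate under $P$ and $\hat P$. For $s\in(0,\alpha)$ and $\epsilon>0$, we claim that
$$
K_s:=\sup_z(1+|z|)^s|\hat F(z)-F(z)|=O_P\big(n^{\epsilon-1/2+y_*(s-\alpha/2)_+}\big).\tag{D.4}
$$
Take $c$ slightly above $\max(s,\alpha/2)$. Lemma 5(a) does not involve $h$ or $p$. It bounds the difference of the distribution functions under $\mu$ and $P$ by $O_P(k^{-1/2}u^{c-\alpha})(1+|z|)^{-c}$. Passing to $\hat\mu$ multiplies first coordinates by $1+O(n^{-\xi})$, which adds $O_P(n^{-\xi})(1+|z|)^{-\alpha}$. Finally, w.p.a. 1,
$$
|d\hat P/d\hat\mu-1|\le C|\hat\alpha-\alpha|\,(|z|/\hat u)^{\alpha-c}\,1\{|z|>\hat u\},
$$
which adds another term of the first kind. Since $k^{-1/2}u^{c-\alpha}\asymp n^{-1/2+y_*(c-\alpha/2)}$ and $\xi<1/2$ is arbitrary, (D.4) follows.

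Applied with an exponent slightly above $s$, (D.4) implies $\hat PW^s\to e^{\Lambda(s)}$ in probability. By (D.1), for $s\in[s_0,\alpha)$ the mean of $M^s$ is therefore at most $n^{\eta\Lambda(s)+o_P(1)}$ under every product of $h$ factors, each equal to $P$ or $\hat P$.

*Step 3: proof of (a).* Fix all innovations except $z=e_{j,1}$, and let $M_j\le M$ be the value of $M$ at $z=0$. Each later $\sigma_l^2$ is affine in $W(z)^2$ with nonnegative coefficients, and $W(0)>0$. So $\sigma_l$ is Lipschitz in $z$, with constant at most $C$ times its value at $z=0$. By (D.1), $X$ is Lipschitz with constant $ChM_j$, and $|X|\le ChM_j(1+|z|)$. For $s\in[s_0,\alpha)$, integration by parts gives
$$
\Big|\int(X-v)_+\,d(\hat F-F)\Big|\le ChM_j\int_{1+|z|\ge v/(ChM_j)}|\hat F-F|\,dz\le CK_s(hM_j)^sv^{1-s}.
$$
Changing $\vartheta_n$ to $\hat\vartheta_n$ multiplies each $\sigma_j$ by $\exp\{O(hn^{-\xi})\}$. Hence it changes $(X-v)_+$ by at most $Chn^{-\xi}(hM)^sv^{1-s}$.

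Let $\hat S(v)=\hat P^h(X(\cdot;\hat\vartheta_n)-v)_+$. Telescoping over $j$ shows that, w.p.a. 1, for all $v>0$,
$$
|\hat S(v)-S(v)|\le v^{1-s}\,n^{\eta\Lambda(s)-1/2+y_*(s-\alpha/2)_++2\epsilon}.
$$
The function $s(x_*-y)-\eta\Lambda(s)+\alpha y/2$ is concave in $s$ and linear in $y\in[0,y_*]$. The minimax theorem gives
$$
\max_{s_0\le s<\alpha}\{sx_*-\eta\Lambda(s)-y_*(s-\alpha/2)_+\}=\min_{0\le y\le y_*}\{I(x_*-y)+\alpha y/2\}=\kappa+r_*-\tfrac12 .
$$
With the maximizing $s$, we obtain $|\hat S(v)-S(v)|/p\le n^{x_*-r_*+(\alpha+2)\epsilon}$ for all $v\ge n^{x_*-\epsilon}$. Since $r_*>0$, for small $\epsilon$ the true and the estimated objective are both larger at $n^{x_*-\epsilon}$ than at $n^{x_*}$. By convexity, both minima are attained in this range of $v$. Part (a) now follows from (D.3).

*Step 4: proof of (b).* Choose $y\in(0,y_*]$ that attains the maximum defining $r_*$ to within $\iota/4$. Set
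$$
P_n'=(1-m)P+mP(\cdot\mid B_y),\qquad m=n^{-1/2-\alpha y/2}.
$$
This law is symmetric. Since $m/P(B_y)\asymp n^{\alpha y/2-1/2}\le n^{-\beta y}$, it satisfies Assumption 2 with $(1-m)\lambda$ and a fixed constant. Its $\chi^2$-distance from $P$ is at most $m^2/P(B_y)=O(1/n)$. Hence $(P_n')^n$ is contiguous to $P^n$.

Let $S'$ be the analog of $S$ under $P_n'$. Keeping two terms of the product mixture gives
$$
S'\ge(1-m)^hS+m(1-m)^{h-1}S_y .
$$
For large $n$, this implies $S'\ge S/2$ and $S'-S\ge m(S_y/2-hS)$. Because $I(x_*-y)<I(x_*)$, (D.2) and monotonicity show that, for small $\epsilon$,
$$
\{S'(v)-S(v)\}/p\ge n^{x_*-r_*-\iota/2},\qquad v\in[n^{x_*-\epsilon},n^{x_*+\epsilon}].
$$
Outside this range, (D.3) applies. So, at the same state, the ES under $P_n'$ exceeds that under $P$ by a fraction of at least $n^{-r_*-\iota/2-o(1)}$.

Suppose that a forecast is within relative distance $O_P(n^{-r_*-\iota})$ of the ES under $P$. By contiguity, it remains this close to that quantity when the data come from $P_n'$, and $\vartheta_n$ remains tight in $\Theta$. It therefore cannot also be this close to the ES under $P_n'$. ∎

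## Appendix E. Proof of Proposition 1

**(a)** Condition (1) is clear. On compact sets of $\vartheta$,
$$
\sigma_{j,i}\asymp\prod_{l<j}(1+|\zeta_{l,i}|)\le\Pi_{j-1},\qquad\sigma_{j,X}(1+|e_{j,1}|)\le C\sigma_{j+1,X}.
$$
This gives (3) and the first part of (2).

Put $\varphi_j=\arccos\rho_j$, so that the rows of $\Sigma_j$ are $\sigma_{j,X}(1,0)$ and $\sigma_{j,Y}(\cos\varphi_j,\sin\varphi_j)$. In this proof, primes mark perturbed quantities. Let $d_j=\delta+|\varphi_j'-\varphi_j|$. We claim that $\sigma_{j,Y}d_j\le C\delta\Pi_{j-1}$. Under CCC this is immediate.

Under DCC, $Q_j$ is the Gram matrix of two vectors $q_{j,X},q_{j,Y}$, and $\varphi_j$ is the angle between them. The vector $q_{j,i}$ consists of row $i$ of $(b_Q^{j-1}Q_1+\sum_{l=0}^{j-2}b_Q^l\Omega)^{1/2}$, followed by the entries $(a_Qb_Q^{j-1-l})^{1/2}\zeta_{l,i}$ for $l<j$. Thus $|q_{j,i}|\asymp1+\max_{l<j}|\zeta_{l,i}|$.

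A perturbation turns a vector $q$ by at most $\pi|q'-q|/|q|$. Also, $|\zeta_{l,X}'-\zeta_{l,X}|\le\delta|\zeta_{l,X}|$ and $|\zeta_{l,Y}'-\zeta_{l,Y}|\le d_l|e_l|$. With $x_l=(1+|e_l|)/(1+|\zeta_{l,Y}|)\ge1$, it follows that
$$
d_j\le C\Big(\delta+\sum_{l<j}d_lx_l\Big).
$$
By induction, $d_j\le C\delta\prod_{l<j}x_l$, which proves the claim.

Next, $\sigma_{j+1,i}$ is the Euclidean norm of $(\sqrt{\omega_i},\sqrt{b_i}\,\sigma_{j,i},a_i(\sigma_{j,i}\zeta_{j,i}))$. The triangle inequality gives
$$
|\sigma_{j+1,i}'-\sigma_{j+1,i}|\le C\{\delta\Pi_j+(1+|e_j|)\,|\Sigma_j(e';\vartheta')-\Sigma_j(e;\vartheta)|\}.
$$
Together with the claim, this proves (2) by induction on $j$.

For (4), suppose that $\zeta_{l,Y}/r_l\to y_l$ for each $l$. The first $h-1$ losses are $O(\Pi_{h-1})$ and hence negligible. The volatility recursion then gives
$$
g_X=\sigma_{1,X}\,w_{h,1}\prod_{l<h}a_X(w_{l,1}),\qquad g_Y=\sigma_{1,Y}\,y_h\prod_{l<h}a_Y(y_l).\tag{E.1}
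$$
Under CCC, $y_l=\rho w_{l,1}+\sqrt{1-\rho^2}\,w_{l,2}$.

Under DCC, this formula holds for $l=1$ with $\rho=\rho_1$. For almost every $w$, $y_1$ and all $w_{l,1}$ are nonzero. Put $\varsigma=\operatorname{sign}(w_{1,1}y_1)$. We show by induction that $\rho_j\to\varsigma$, and hence $y_j=\varsigma w_{j,1}$, for $j\ge2$. Since the radii separate, both Gram vectors on day $j$ are dominated by the entry with the largest $r_l$, $l<j$. By the induction hypothesis, the product of these two entries eventually has sign $\varsigma$, whichever day $l$ is. Thus $\rho_j\to\varsigma$.

**(b)** Let $m=\lfloor\min(m_n/2,\log^2n)\rfloor$ and $\delta=n^{-\xi_0}\log^2n$. Iterate the true and the fitted recursions $m$ times. By the moment conditions, the maxima of all true and fitted states over $-m_n\le t\le n+1$ grow at most polynomially, in probability. The remainders after $m$ iterations are therefore uniformly $O_P(n^{-K})$ for every $K$.

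The retained coefficients have relative errors $O_P(\delta)$, and all terms of the volatility recursions are nonnegative. So $\hat\sigma_{t,i}/\sigma_{t,i}=1+O_P(\delta)$ and $\hat\zeta_{t,i}=\zeta_{t,i}\{1+O_P(\delta)\}$, uniformly for $-m<t\le n+1$. This settles the CCC case, and the first residual coordinate under DCC.

Under DCC, form the Gram vectors from the last $m$ days, and absorb the remainder into their first block. They have relative errors $O_P(\delta)$, so $\hat\varphi_t-\varphi_t=O_P(\delta)$ uniformly for $1\le t\le n+1$. Moreover, $Q_t\succeq\Omega$. Since $\max_{|t|\le n}|\varepsilon_t|=O_P(n^\gamma)$, we also have $\max_t|Q_t|=O_P(n^{2\gamma})$. As $\sin^2\varphi_t\ge\lambda_{\min}(Q_t)/\lambda_{\max}(Q_t)$, it follows that $\max_t1/\sin\varphi_t=O_P(n^\gamma)$.

Hence, if $\xi_0>\gamma$,
$$
\hat\varepsilon_{t,2}=\frac{\hat\zeta_{t,Y}-\hat\zeta_{t,X}\cos\hat\varphi_t}{\sin\hat\varphi_t}=\varepsilon_{t,2}+O_P(\delta n^\gamma)|\varepsilon_t|
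$$
uniformly in $t$. In both models, these relative bounds and the tightness of $\vartheta_n$ give $|\hat\vartheta_n-\vartheta_n|=O_P(\delta)$. ∎
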